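# Sharp work exponents for sign-preserving preconditioned GAOR and related methods for M-matrix systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Comparison theorems show that nonnegative preconditioners lower the spectral radius of the GAOR method for M-matrix systems, but not how much work they can save. We settle this, up to subpolynomial factors, for *sign-preserving* methods. These apply a left preconditioner by forming nonnegative combinations of equations, each having at most one positive coefficient. They include repeated $I+S$ preconditioning that keeps the M-matrix signs, AOR and GAOR steps with parameters in $[0,1]$, and incomplete LU factorization of M-matrices. For every matrix $I-J$ of order $n$ with $m$ nonzeros, $J\ge0$ and $\rho(J)<1$, we construct a partition and a block triangular preconditioner for which GAOR with $\omega=1$ has spectral radius at most $1/2$, at a work per step of $(mn)^{2/3}n^{o(1)}\ln(2/(1-\rho(J)))$. We prove that no sign-preserving method has a smaller worst-case exponent. For the $d$-dimensional Poisson matrix the optimal work in this class is $n^{1+o(1)}$ for $d\le4$, $n^{6/5+o(1)}$ for $d=5$, and $n^{1+2/d+o(1)}$ for $d\ge6$. Set-up work is not counted.

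**Keywords** Preconditioner, GAOR method, M-matrix, lower bound, random walk.

**MSC(2020)** 65F08, 65F10, 65Y20, 60J10.

## 1. Introduction

We study linear systems

$$Hy=f,\qquad H=\begin{bmatrix}I_p-B&U\\ L&I_q-C\end{bmatrix}=I-J,\qquad p+q=n, \tag{1.1}$$

where $J\ge0$ and $\rho(J)<1$, so that $H$ is a nonsingular M-matrix. Systems with this block form occur in weighted linear least squares problems. For them Yuan and Jin [20] introduced the generalized AOR (GAOR) method

$$y^{(k+1)}=y^{(k)}+\omega\begin{bmatrix}I_p&0\\ \gamma L&I_q\end{bmatrix}^{-1}\big(f-Hy^{(k)}\big). \tag{1.2}$$

The preconditioned GAOR method is (1.2) applied to $PHy=Pf$. We denote its iteration matrix by $\widehat L_{\omega\gamma}$, and the lower left block of $PH$ by $\widehat L$.

Nonnegative preconditioners of the form $I+S$ go back to Milaszewicz [15] and to Gunawardena, Jain and Snyder [6]. Optimal choices within particular families were studied in [16], and many variants have been proposed for GAOR, for example in [19, 21]. Miao, Wang and Wang [14] combined earlier proposals into

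$$\widehat P=\begin{bmatrix}I_p+S&0\\ K&I_q+V\end{bmatrix},\qquad S,K,V\ge0, \tag{1.3}$$

with at most one nonzero in each row of $S$, $K$ and $V$, and compared it with its predecessors. In their largest experiment the spectral radius falls from $0.9122$ to $0.9082$.

Such results leave two questions open. How much work can this kind of preconditioning save, if entries, ordering and partition may be chosen freely and the procedure may be repeated? And is the two-block form (1.3) good enough?

The comparison proofs rest on the fact that the transformed equations keep the signs of an M-matrix. In Section 3 we use this property to define a class of *sign-preserving methods*. We write $\mathcal C(H)$ for the infimum over the class of

$$\frac{\text{work per iteration}}{1-\text{spectral radius}}.$$

Let $m$ be the number of nonzeros of $H$. Our results are as follows.

1. For every $H$ there are a partition and a preconditioner of the form (1.3), applied in factored form, which show that $\mathcal C(H)\le(mn)^{2/3}n^{o(1)}\ln\frac2{1-\rho(J)}$ (Theorem 4.1).
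2. No sign-preserving method has a smaller worst-case exponent, for any density $m=\Theta(n^\beta)$ with $1\le\beta<2$ (Theorem 4.2 and Corollary 4.1). For $m=O(n)$ and $1-\rho(J)\ge1/n$, the worst-case exponent is therefore exactly $4/3$.
3. For the Poisson matrix we find the exponent in every dimension (Theorem 5.1). Nearly linear work is possible exactly when $d\le4$. When $d\ge6$, no method in the class beats unpreconditioned Jacobi iteration by more than a factor $n^{o(1)}$.

The general bounds previously available in this class are $m/(1-\rho(J))$, from Jacobi iteration, and $O(n^2)$, from exact factorization. On grids, nested dissection [5] improves the latter. Lower bounds are known for the fill of exact elimination [7]. We know of no earlier superlinear bound that covers arbitrary combinations of incomplete elimination, preconditioning and relaxation. Almost linear time solvers exist outside the class [1, 4]. We do not compete with them; our lower bound shows that the sign restriction must be abandoned to match them.

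The constructions borrow three ideas: shortcutting a random walk by exit distributions [9, 17], stopping it on random samples [2, 18], and recursion on sparsified Schur complements [10]. The lower bound uses stopping rules in the sense of Lovász and Winkler [12], cuts a computation into segments as in Hong and Kung [8], and ends with the induction of the Lovász local lemma [3].

## 2. Preliminaries

Inequalities between matrices are entrywise. We write $\|\cdot\|$ for the maximum row sum norm, $\mathrm{nnz}$ for the number of nonzeros, $e_i$ for the $i$th unit *row* vector, and $\mathbf 1$ for the column of ones. Blocks of a partition may be empty.

If $\|J\|\le1$, the *walk* of $J$ moves from $i$ to $j$ with probability $J_{ij}$ and dies with the remaining probability. It dies almost surely, and $(H^{-1})_{ij}$ is its expected number of visits to $j$ from $i$. For an index set $D$ with complement $F$, put

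$$J[D]=J_{DD}+J_{DF}(I-J_{FF})^{-1}J_{FD}.$$

This is the transition matrix of the walk observed only on $D$. It increases with $J$, and $(I-J[D])^{-1}=(H^{-1})_{DD}$.

**Lemma 2.1** (see [11]). *Simple random walk $\xi$ on $\mathbb Z^d$ satisfies, for $s\ge1$ and uniformly in $x,y$,*

$$\Pr\nolimits_x(\xi_s=y)=O(s^{-d/2}),\qquad \Pr\nolimits_x\Big(\max_{u\le s}|\xi_u-x|_\infty>R\Big)\le2d\,e^{-R^2/(2s)}.$$

**Lemma 2.2.** *Let $\|J\|\le1$ and $n\ge3$. Form $D'$ by keeping each element of an index set $D$ independently with probability $\pi$. Let $\phi_i(x)$ be the probability that the walk from $x$ visits $i$ before $D'$, time $0$ included. With probability at least $1-1/n$,*

$$\sum_{i\in D\setminus D'}\phi_i(x)\le4\pi^{-1}\ln n\quad\text{for all }x.$$

**Proof.** The sum is the mean of the number $Y_x$ of distinct elements of $D$ visited before $D'$. Put $k=3\pi^{-1}\ln n$. For a fixed trajectory, $Y_x>k$ has probability at most $e^{-\pi k}=n^{-3}$ over the choice of $D'$. Since $Y_x\le n$, the mean of $\sum_x(Y_x-k)_+$ over trajectories and $D'$ is at most $1/n$. By Markov's inequality, with probability at least $1-1/n$ every $Y_x$ has mean at most $k+1$ given $D'$. □

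The next lemma applies the energy identity for Gauss–Seidel relaxation.

**Lemma 2.3.** *Let $v_0,v_1,\dots$ be a Markov chain on a countable set with symmetric transition matrix $Q$, and suppose $\Pr(v_0=x)\le\beta$ for all $x$. Fix a sequence of states $(x_1,\dots,x_\Sigma)$ and an integer $a\ge2$. Then $(v_0,\dots,v_{a-1})$ is a subsequence of it with probability at most $2\sqrt{\beta\Sigma/a}$.*

**Proof.** Put $\theta=1-1/a$ and $A=I-\theta Q$. Let $\Lambda_j$ be the largest $\ell$ such that $(v_0,\dots,v_{\ell-1})$ is a subsequence of $(x_j,\dots,x_\Sigma)$, and put $u_j(x)=\mathbb E_x\sum_{0\le i<\Lambda_j}\theta^i$.

Then $u_{\Sigma+1}=0$. By greedy matching, $u_j$ differs from $u_{j+1}$ only at $x_j$, where $u_j(x_j)=1+\theta(Qu_{j+1})(x_j)$. The change there is $\epsilon=1-(Au_{j+1})(x_j)$, so

$$\langle u_j,Au_j\rangle-\langle u_{j+1},Au_{j+1}\rangle=2\epsilon(1-\epsilon)+\epsilon^2A_{x_jx_j}\le2\epsilon-\epsilon^2\le1 .$$

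Hence $\|u_1\|_2^2\le a\langle u_1,Au_1\rangle\le a\Sigma$, and the Cauchy–Schwarz inequality gives $\mathbb E\,u_1(v_0)\le\sqrt{\beta a\Sigma}$. On the event $\Lambda_1\ge a$ we have $\sum_{i<\Lambda_1}\theta^i\ge a/2$. Markov's inequality finishes the proof. □

## 3. Preconditioned GAOR methods

We first define a class containing the existing methods, and then construct the new preconditioner.

A *Z-row* is a nonzero row vector $z\ge0$ such that $zH$ has at most one positive entry. Since $H^{-1}\ge0$, it has exactly one, whose index we call the *root* of $z$. A *program* is a finite sequence of Z-rows with

$$z_i=e_i\quad(i\le n),\qquad z_k=\sum_{l<k}\alpha_{kl}z_l,\quad\alpha_{kl}\ge0\quad(k>n).$$

Its *size* is the number of nonzero $\alpha_{kl}$. This is the number of multiplications needed to compute all the products $z_kr$ from a vector $r$.

**Definition 3.1.** A matrix $P$ is *sign-preserving of size $s$* if $I-PH\ge0$ and there is a program of size $s$ such that each row of $P$ is a nonnegative multiple of one of its members. A *sign-preserving method* repeats a finite cycle of steps $y\leftarrow y+P_j(f-Hy)$, with each $P_j$ sign-preserving. Its *work* is $w=\sum_j(\mathrm{size}(P_j)+m)$, and its iteration matrix $T$ is the product of the matrices $I-P_jH$. We put

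$$\mathcal C(H)=\inf\frac{w}{1-\rho(T)},$$

the infimum being over all convergent sign-preserving methods.

Up to a constant factor, $w/(1-\rho(T))$ is the work needed to halve the error asymptotically, at least one cycle being performed. The work of finding the coefficients is not counted.

For sign-preserving $P$ we have $P=(PH)H^{-1}\le H^{-1}$. If $\|J\|\le1$, then also $\|I-PH\|\le1$, because $PH\mathbf 1\ge0$.

The class includes the following constructions, in any ordering of the unknowns.

**(a) Repeated preconditioning.** Suppose that $P_j\ge0$ and $I-P_j\cdots P_1H\ge0$ for $j=1,\dots,r$. Then $P_r\cdots P_1$ is sign-preserving of size at most $\sum_j\mathrm{nnz}(P_j)$. This covers the preconditioners of [6, 14, 15, 19, 21] whenever the preconditioned matrix again has the signs of (1.1).

**(b) AOR and GAOR steps.** Let $P$ be sign-preserving, put $\widehat J=I-PH$, and let $E$ be strictly lower triangular with $0\le E\le\widehat J$. Then

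$$(I-E)^{-1}PH=I-(I-E)^{-1}(\widehat J-E).$$

So for $0<\omega\le1$ the matrix $\omega(I-E)^{-1}P$ is sign-preserving, and forward substitution adds at most $n+\mathrm{nnz}(E)$ to the size. For $0\le\gamma\le1$, taking $E$ to be $\gamma$ times the strictly lower part of $\widehat J$ gives AOR. Taking $E=\left[\begin{smallmatrix}0&0\\-\gamma\widehat L&0\end{smallmatrix}\right]$ gives GAOR.

**(c) Incomplete LU factorization** [13]. Let $H=G_1G_2-\Delta$, where $\Delta\ge0$ and $G_1,G_2$ are lower and upper triangular nonsingular M-matrices. Then $G_1^{-1}H=G_2-G_1^{-1}\Delta$ and $(G_1G_2)^{-1}H=I-(G_1G_2)^{-1}\Delta$. Both substitutions therefore produce Z-rows, and the size is at most $\mathrm{nnz}(G_1)+\mathrm{nnz}(G_2)$. Exact factorization is the case $\Delta=0$.

The class does not include over-relaxation, Krylov acceleration, right preconditioning, or coarse-grid corrections whose intermediate equations have several positive coefficients.

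Our preconditioner is built from two lemmas. The first produces the form (1.3).

**Lemma 3.1.** *Let $\|J\|\le1$ and $\|H^{-1}\|\le\kappa$, and let $D$ be the second index set in (1.1). Let $X$ be sign-preserving for $I_p-B$, with $\|I_p-X(I_p-B)\|\le\delta$. Then $J^*=C+LXU$ satisfies $0\le J^*\le J[D]$.*

*Let $0\le J'\le J^*$ with $\|J^*-J'\|\le\delta$, and let $Y$ be sign-preserving for $I_q-J'$. Then*

$$P=\begin{bmatrix}X&0\\-YLX&Y\end{bmatrix}$$

*is sign-preserving for $H$, of size at most $\mathrm{size}(X)+\mathrm{size}(Y)+m$, and*

$$I-PH=\begin{bmatrix}0&-XU\\0&I_q-Y(I_q-J')\end{bmatrix}+\Delta,\qquad\Delta\ge0,\quad\|\Delta\|\le2\kappa\delta. \tag{3.1}$$

**Proof.** The bound on $J^*$ follows from $0\le X\le(I_p-B)^{-1}$. Put $\widehat B=I_p-X(I_p-B)$.

If $z$ belongs to the program for $X$, then $(z,0)$ is a Z-row for $H$, because $zU\le0$. Next,

$$(-LX,\ I_q)H=(L\widehat B,\ I_q-J^*).$$

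So the rows of $(-LX,I_q)$ are Z-rows, and they cost at most $\mathrm{nnz}(L)+q\le m$ further coefficients. Run the program for $Y$ with these rows as inputs. A member $z$ becomes $z(-LX,I_q)$, which is a Z-row because $zL\widehat B\le0$ and $z(I_q-J^*)\le z(I_q-J')$.

Multiplying out gives (3.1) with

$$\Delta=\begin{bmatrix}\widehat B&0\\-YL\widehat B&Y(J^*-J')\end{bmatrix}.$$

Finally, $Y\le(I_q-J')^{-1}\le(H^{-1})_{DD}$ gives $\|Y\|\le\kappa$. □

The second lemma chooses the partition and the first block. Its bound does not depend on the conditioning of $H$.

**Lemma 3.2.** *Let $\|J\|\le1$, $a\ge2$ and $0<\delta\le1/2$. Let $h$ be an integer with $1\le h<n/2$, and put $\Theta=4a\ln n$. After a symmetric permutation there are a partition (1.1) with $q\le2n/a^h$ and a sign-preserving $X\ge I_p$ for $I_p-B$ such that*

$$\|I_p-X(I_p-B)\|\le\delta,\qquad \mathrm{size}(X)=O\big(mh(3\Theta)^{h+1}\ln(1/\delta)\big).$$

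**Proof.** Let $D_0$ contain all indices, and let $D_{\ell+1}$ keep each element of $D_\ell$ independently with probability $1/a$. Say that $i\in D_\ell\setminus D_{\ell+1}$ has *level* $\ell$. For such $i$, let $\phi_i(x)$ be the probability of visiting $i$ before $D_{\ell+1}$ from $x$. By Lemma 2.2 and Markov's inequality, we can fix the sets so that $|D_h|\le2n/a^h$ and

$$\sum_{i\text{ of level }\ell}\phi_i(x)\le\Theta\qquad\text{for all }x\text{ and all }\ell<h. \tag{3.2}$$

Take $D_h$ as the second index set. For $i$ of level $\ell<h$, put $\Omega_i=\{x:\phi_i(x)>1/2\}$. This set contains $i$ and avoids $D_{\ell+1}$. By (3.2), each index lies in at most $2h\Theta$ of these sets.

Let row $i$ of the $p\times p$ matrix $Z$ be row $i$ of $(H_{\Omega_i\Omega_i})^{-1}$, padded with zeros. Then $Z\ge I_p$. Put $\widetilde B=I_p-Z(I_p-B)$. Its entry $\widetilde B_{ij}$ is the probability that the walk from $i$ first leaves $\Omega_i$ by moving to $j$. In particular $\widetilde B\ge0$, and both $Z$ and $\widetilde B$ have at most $2h\Theta m$ nonzeros.

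Call the passage from $i$ to the exit from $\Omega_i$ a *jump from $i$*, and let the walk perform successive jumps. Let $c_\ell$ be the maximum, over starting points, of the expected number of jumps until it reaches $D_\ell$ or dies. Thus $c_0=0$. A jump from a level at most $\ell$ can meet $D_{\ell+1}$ only at its endpoint.

Let $i$ have level $\ell$. After a jump from $i$, the walk returns to $i$ before $D_{\ell+1}$ with probability at most $1/2$. Starting from $x$, the expected number of jumps from $i$ before $D_{\ell+1}$ is therefore at most $2\phi_i(x)$. By (3.2), the expected number of all jumps from level $\ell$ before $D_{\ell+1}$ is at most $2\Theta$.

Before the first of these jumps, and after each of them, there are on average at most $c_\ell$ jumps from lower levels. Hence

$$c_{\ell+1}\le c_\ell+2\Theta(1+c_\ell),\qquad\text{and so}\qquad c_h\le(1+2\Theta)^h\le(3\Theta)^h.$$

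Markov's inequality gives $\|\widetilde B^k\|\le c_h/k$. Thus $\|\widetilde B^s\|\le\delta$ for $s=\lceil2(3\Theta)^h\rceil\lceil\log_2(1/\delta)\rceil$.

Define $X_1=Z$ and $X_{k+1}=Z+\widetilde BX_k$. Then $X_k(I_p-B)=I_p-\widetilde B^k$, so all rows of all $X_k$ are Z-rows. The matrix $X=X_s$ has size $O(sh\Theta m)$, as required. □

## 4. Comparison results

We begin with the work that a preconditioner of the form (1.3) can achieve.

**Theorem 4.1.** *Let $H=I-J$ have order $n\ge3$ and $m$ nonzeros, with $J\ge0$ and $\rho(J)<1$. After a symmetric permutation there are a partition (1.1) and a sign-preserving preconditioner $\widehat P$ of the form (1.3), of size at most*

$$(mn)^{2/3}\exp\!\big(O(\sqrt{\ln n}\,\ln\ln n)\big)\,\ln\frac2{1-\rho(J)}, \tag{4.1}$$

*such that*

$$\rho(\widehat L_{\omega\gamma})\le1-\omega/2\qquad\text{for all }0<\omega\le1,\ 0\le\gamma\le1.$$

*In particular, $\mathcal C(H)$ also satisfies a bound of the form (4.1).*

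**Proof.** For bounded $n$, take $p=0$ and $\widehat P=H^{-1}$. So assume that $n$ is large.

Put $\kappa=2/(1-\rho(J))$ and $\sigma=1-1/\kappa$. The vector $v=(\sigma I-J)^{-1}\mathbf 1$ is positive and satisfies $Jv\le\sigma v$. A positive diagonal similarity preserves sizes, spectral radii and the form (1.3). We may therefore assume that $\|J\|\le\sigma$, and hence $\|H^{-1}\|\le\kappa$.

Put $t=(n^2/m)^{1/3}$, $a=\lceil e^{\sqrt{\ln n}}\rceil$ and $\delta=1/(20\kappa)$. Let $h$ be the least positive integer with $a^h\ge t$. Then $a^h\le at$ and $h\le\sqrt{\ln n}+1$.

Take the partition and $X$ from Lemma 3.2. Apply Lemma 3.1 with $J'=J^*$ and $Y=(I_q-J^*)^{-1}\ge I_q$, which has size at most $q^2$. The resulting $\widehat P$ has the form (1.3), and its size is

$$O\big(mt\cdot a^2h(12\ln n)^{h+1}\ln(20\kappa)\big)+4(n/t)^2+m .$$

Since $m\le mt=(n/t)^2=(mn)^{2/3}$, this gives (4.1).

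Put $T=I-\widehat PH$. By (3.1), $T=T_0+\Delta$ with $0\le T_0\le T$, $T_0^2=0$ and $\|\Delta\|\le1/10$. Hence $\|T^2\|=\|T_0\Delta+\Delta T\|\le1/5$, and $\rho(T)<1/2$.

The vector $x=(\frac12I-T)^{-1}\mathbf 1$ is therefore positive, and $\widehat PHx\ge x/2$. By construction (b) of Section 3,

$$\widehat L_{\omega\gamma}=I-\omega(I-E)^{-1}\widehat PH\ge0,\qquad(I-E)^{-1}\ge I.$$

So $\widehat L_{\omega\gamma}x\le(1-\omega/2)x$, which bounds the spectral radius. The choice $\omega=1$, $\gamma=0$ bounds $\mathcal C(H)$. □

For $\gamma>0$ the block $\widehat L$ need not be stored. It can be applied through one more multiplication by $H$ and by $\widehat P$.

Next we compare this preconditioner with all sign-preserving methods. Let $J_N$ be $1/(2d)$ times the adjacency matrix of the grid $\{1,\dots,N\}^d$. For an integer $\nu\ge1$, put

$$H_{N,\nu}=I-J_N\otimes\nu^{-1}\mathbf 1\mathbf 1^{\mathsf T},$$

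where the second factor has order $\nu$. Thus $H_{N,1}$ is the scaled Dirichlet Poisson matrix. In general,

$$n=\nu N^d,\qquad m=\Theta(\nu^2N^d),\qquad1-\rho(J)=1-\cos\frac\pi{N+1}=\Theta(N^{-2}). \tag{4.2}$$

**Theorem 4.2.** *Fix $d\ge5$ and put $\chi=\min\{1,d/2-2\}$. As $N\to\infty$, uniformly in $\nu$,*

$$\mathcal C(H_{N,\nu})\ge\nu^2N^{d+2\chi-o(1)}.$$

The proof translates a method into a rule for stopping the walk, and then shows that a cheap rule often stops early.

A *list* $\mathcal E$ is a finite sequence of ordered pairs of states, with repetitions allowed. An *$\mathcal E$-chain* of a trajectory $\xi$ is a sequence of times $s_0<\dots<s_k$ such that

$$(\xi_{s_0},\xi_{s_1}),\ (\xi_{s_1},\xi_{s_2}),\ \dots,\ (\xi_{s_{k-1}},\xi_{s_k})$$

is a subsequence of $\mathcal E$. The intervals $[s_{j-1},s_j]$ are its *links*.

**Lemma 4.1.** *Let $\|J\|\le1$, and let $J$ have zero diagonal. Let a sign-preserving method have iteration matrix $T$ and work $w$. Then there are a list $\mathcal E$ of length at most $w$ and a randomized stopping rule for the walk with the following properties.*

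(i) *The walk from $i$ is stopped alive at $j$ with probability $T_{ij}$.*

(ii) *If the walk is alive at time $s\ge1$ and was not stopped before time $s$, there is an $\mathcal E$-chain from time $0$ to time $s$.*

**Proof.** Products are handled by running the rules one after another and concatenating their lists. So let $T=I-PH$.

Let $i_k$ be the root of the program member $z_k$. Rescale the members so that $z_kH=e_{i_k}-\mu_k$, where $\mu_k\ge0$ and $\mu_k(i_k)=0$. By induction on $k$ we construct a rule that starts at $i_k$, takes at least one step, and stops alive at $j$ with probability $\mu_k(j)$.

For $k\le n$, the rule takes one step. For $k>n$, multiplying the defining relation of $z_k$ by $H$ shows that

$$g:=e_{i_k}+\sum_l\alpha_{kl}\mu_l=\mu_k+\sum_l\alpha_{kl}e_{i_l}.$$

At the current state $j$, rule $k$ stops with probability $\mu_k(j)/g(j)$. Otherwise it calls a rule $l$ with $i_l=j$, each with probability $\alpha_{kl}/g(j)$, and decides again when that rule stops. Decisions occur only where $g>0$. The first decision is a call, since $\mu_k(i_k)=0$.

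Let $Q$ be the transition matrix between successive decisions. Then $g=e_{i_k}+gQ$. Every call takes at least one step and the walk dies almost surely, so $Q^r\to0$. Hence $g=e_{i_k}(I-Q)^{-1}$ is the vector of expected numbers of decisions. Rule $k$ therefore stops at $j$ with probability $\mu_k(j)$.

If row $i$ of $P$ is $cz_k$ with $c>0$, then $T\ge0$ forces $i_k=i$ and $c\le1$. Row $i$ of $T$ is then $(1-c)e_i+c\mu_k$. So we run rule $k$ with probability $c$, and otherwise stop at once. For a zero row of $P$ we stop at once. This proves (i).

List the pairs $(i_k,i_l)$ with $\alpha_{kl}>0$ in order of decreasing $k$, and append all pairs $(x,y)$ with $J_{xy}>0$. The length is at most $\mathrm{size}(P)+m$.

During the step from time $s-1$ to time $s$, some nested rules $k_0>k_1>\dots>k_r$ are running, with $k_r\le n$. They were started at times $0=s_0\le s_1\le\dots\le s_r=s-1$, at which $\xi_{s_j}=i_{k_j}$. Deleting repeated times and appending $s$ gives the chain required in (ii). □

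From now on, $\xi$ is the walk on $\mathbb Z^d\times\{1,\dots,\nu\}$ whose first component is simple random walk and whose second component is resampled uniformly at every step. Distances refer to the first component and the maximum norm. Killing $\xi$ when it leaves the grid gives the walk of $H_{N,\nu}$. Its transition matrix is symmetric, and by Lemma 2.1

$$\Pr\nolimits_x(\xi_s=y)=O(\nu^{-1}s^{-d/2}),\qquad s\ge1. \tag{4.3}$$

Let $\mathcal B_t(\mathcal E)$ be the event that some $\mathcal E$-chain begins in $[t,2t]$ and ends in $[3t,4t]$. Put

$$\lambda=2^{-d-2},\qquad M=\lceil\ln^2N\rceil,\qquad a=\lceil e^{\sqrt{\ln N}}\rceil,\qquad\Gamma=4Ma,$$

$$t_k=\Gamma^k,\qquad w_k=\nu^2\,\Gamma^{-d}M^{-2dk}\,t_k^{\,d/2+\chi}.$$

**Lemma 4.2.** *Let $d\ge5$, and let $N$ be sufficiently large in terms of $d$. For every $k\ge0$, every list $\mathcal E$ of length at most $w_k$ and every state $x$,*

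$$\Pr\nolimits_x\big(\mathcal B_{t_k}(\mathcal E)\big)\le\lambda^4.$$

**Proof.** For $k=0$, one of the six pairs $(\xi_s,\xi_{s'})$ with $1\le s<s'\le4$ must occur in $\mathcal E$. This has probability at most $6w_0\nu^{-2}=6\Gamma^{-d}\le\lambda^4$.

Assume the claim for $(t,w)=(t_k,w_k)$. Put $(t',w')=(t_{k+1},w_{k+1})$ and $b=4Mt$, so that

$$t'=ab,\qquad w'/w=\Gamma^{d/2+\chi}M^{-2d}.$$

Fix a list $\mathcal E$ of length at most $w'$. We cover $\mathcal B_{t'}(\mathcal E)$ by three events. Each has probability $o(1)$, uniformly in $k,\nu,x$ and $\mathcal E$.

*Long links.* The first event is that $(\xi_s,\xi_{s'})$ occurs in $\mathcal E$ for some $t'\le s<s'\le4t'$ with $s'-s>t$. By (4.3), its probability is

$$O\Big(w'\nu^{-2}\,t'^{\,1-d/2}\sum_{u>t}u^{-d/2}\Big)=O\big(\Gamma^{-d/2-1}\,t'^{\,2+\chi-d/2}\big)=o(1),$$

because $\chi\le d/2-2$.

*Exceptional blocks.* Put $R=M\sqrt b$. For each state $v$, let $\mathcal E_v$ be the sublist of those pairs whose first state is within distance $R$ of $v$. Give every $(\lfloor w\rfloor+1)$-th entry of $\mathcal E_v$ a *mark of $v$*. The remaining entries of $\mathcal E_v$ form at most $w'/w+1$ consecutive *segments*, each of length at most $w$. Summed over all $v$, the number of marks is

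$$\Sigma\le\nu(2R+1)^d\,w'/w. \tag{4.4}$$

Split $[2t',3t']$ into the blocks $[\sigma_j,\sigma_j+b]$, where $\sigma_j=2t'+jb$ and $0\le j<a$. Put $v_j=\xi_{\sigma_j}$. Call block $j$ *exceptional* if one of the following holds:

- During the block, the walk moves farther than $R$ from $v_j$.
- For some segment $\mathcal S$ of $\mathcal E_{v_j}$, the event $\mathcal B_t(\mathcal S)$ occurs for each of the $M$ shifted walks $(\xi_{\sigma_j+4it+s})_{s\ge0}$, $0\le i<M$.

The second event is that some block is exceptional. By Lemma 2.1, the induction hypothesis and the Markov property, its probability is at most

$$a\big(2d\,e^{-M^2/2}+(w'/w+1)\lambda^{4M}\big)=o(1).$$

*The remaining event.* Suppose that $\mathcal B_{t'}(\mathcal E)$ occurs but neither of the first two events does. Fix a witnessing chain, together with the positions in $\mathcal E$ that it uses. Its links have length at most $t$, so it has a time in every closed subinterval of $[2t',3t']$ of length $t$.

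The links inside block $j$ use only entries of $\mathcal E_{v_j}$. If these entries all lay in one segment $\mathcal S$, they would witness $\mathcal B_t(\mathcal S)$ for all $M$ shifts, and the block would be exceptional. Hence some mark of $v_j$ lies between the first and last positions used by these links, inclusive. These intervals of positions are disjoint and increase with $j$.

Order all marks by their position in $\mathcal E$, breaking ties arbitrarily, and record the state to which each belongs. This gives a fixed sequence of $\Sigma$ states, and we have shown that $(v_0,\dots,v_{a-1})$ is a subsequence of it.

The $v_j$ form a Markov chain with symmetric transition matrix. By (4.3), Lemma 2.3 applies with $\beta=O(\nu^{-1}t'^{\,-d/2})$. Using (4.4), $R^2=4M^3t$ and $\Gamma^\chi\le4Ma$, we get

$$\frac{\beta\Sigma}a=O\big(M^{3d/2}\,\Gamma^\chi M^{-2d}/a\big)=O(M^{1-d/2})=o(1).$$

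For large $N$ the three probabilities sum to at most $\lambda^4$, which completes the induction. □

**Proof of Theorem 4.2.** Take the largest $k$ with $t_k\le N^2/M$, and put $t=t_k$. Then $t=N^{2-o(1)}$ and $k\le2\sqrt{\ln N}$, so

$$w_k=\nu^2N^{d+2\chi-o(1)}.$$

Consider a convergent sign-preserving method with iteration matrix $T$ and work $w$. If $w>w_k$, there is nothing to prove. Otherwise put $h=\lfloor w_k/w\rfloor\ge w_k/(2w)$. Apply Lemma 4.1 to $h$ cycles of the method. This gives a rule for $T^h$ and a list $\mathcal E$ of length at most $w_k$.

The matrix $T$ may be far from normal, so to bound its spectral radius we need arbitrarily long trajectories on which the rule always stops quickly.

Call the states within distance $N/4$ of the centre of the grid the *core*. By Lemma 2.1, for large $N$ the walk moves at most $N/5$ during $t$ steps with probability at least $1/2$. By reflection symmetry, with probability at least $2^{-d-1}$ it does so and the net increment of each coordinate has a prescribed weak sign. Choose these signs to point towards the centre. It follows that, from any core state, with probability at least $2\lambda$ the walk stays in the grid for $t$ steps and ends in the core.

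Start in the core. Let $\mathcal B^{(i)}$ be the event $\mathcal B_t(\mathcal E)$ for the walk shifted by $it$. Let $\mathcal F_j$ be the event that

- the walk stays in the grid up to time $jt$,
- it is in the core at times $t,2t,\dots,jt$, and
- no $\mathcal B^{(i)}$ with $0\le i\le j-4$ occurs.

The events $\mathcal F_j$ decrease, and $\mathcal F_j$ is determined by time $jt$. Put $f_j=\Pr(\mathcal F_j)$. Lemma 4.2 and the Markov property give

$$f_{j+1}\ge2\lambda f_j-\lambda^4f_{j-3},$$

with the last term absent for $j<3$. By induction $f_{j-3}\le\lambda^{-3}f_j$, and so $f_{j+1}\ge\lambda f_j$. Hence $f_j\ge\lambda^j$.

Now run the rule for $T^h$ repeatedly, beginning at time $t$, and suppose that $\mathcal F_{2r+2}$ occurs. A run that starts in $[(i+1)t,(i+2)t)$ with $i\le2r-2$ must stop before time $(i+3)t$. Otherwise Lemma 4.1(ii) would give a chain witnessing $\mathcal B^{(i)}$.

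By induction, each of the first $r$ runs lasts less than $2t$, and all of them end with the walk alive. Lemma 4.1(i) now gives $\|T^{hr}\|\ge\lambda^{2r+2}$ for every $r$. Therefore $\rho(T)^h\ge\lambda^2$, and

$$1-\rho(T)\le-\ln\rho(T)\le\frac{2\ln(1/\lambda)}h\le\frac{4w\ln(1/\lambda)}{w_k}.$$

Thus $w/(1-\rho(T))\ge w_k/(4\ln(1/\lambda))$, as claimed. □

**Corollary 4.1.** *Fix $1\le\beta<2$. Every matrix (1.1) with $m=O(n^\beta)$ and $1-\rho(J)\ge1/n$ satisfies*

$$\mathcal C(H)\le n^{2(1+\beta)/3+o(1)},$$

*and preconditioned GAOR with a preconditioner of the form (1.3) attains this bound. There are symmetric matrices of arbitrarily large order that satisfy the same hypotheses and have $\mathcal C(H)\ge n^{2(1+\beta)/3-o(1)}$.*

**Proof.** The upper bound is Theorem 4.1. For the lower bound, take $d=6$ and $\nu=\lceil N^{6(\beta-1)/(2-\beta)}\rceil$. By (4.2), $m=\Theta(n^\beta)$ and $(mn)^{2/3}=\Theta(\nu^2N^8)$. Apply Theorem 4.2. □

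## 5. Model example

We now determine the exponent for the standard model problem in every dimension.

**Example 5.1.** Let $H=H_{N,1}$ and $n=N^d$. Up to scaling, this is the normal matrix of the least squares problem of recovering grid values from equally weighted observations of neighbouring differences, the boundary values being known.

**Theorem 5.1.** *For fixed $d$, as $N\to\infty$,*

$$\mathcal C(H_{N,1})=\begin{cases}n^{1+o(1)},&d\le4,\\ n^{6/5+o(1)},&d=5,\\ n^{1+2/d+o(1)},&d\ge6.\end{cases}$$

*For $d\le5$, the upper bound holds with a power of $\ln n$ in place of $n^{o(1)}$.*

**Proof.** The lower bounds follow from $\mathcal C(H)\ge m$ and Theorem 4.2. For $d\ge6$ the upper bound is attained by Jacobi iteration, by (4.2). For $d=1$ it is attained by exact factorization. So let $2\le d\le5$, and let $n$ be large.

The expected exit time from the grid is $O(N^2)$, so $\kappa:=\|H^{-1}\|=O(n)$. The walk survives $\lceil2\kappa\rceil$ steps with probability at most $1/2$. Splitting the visits to $i$ at that time and using Lemma 2.1 gives $(H^{-1})_{ii}\le O(\ln n)+\frac12(H^{-1})_{ii}$. Hence

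$$(H^{-1})_{ii}=O(\ln n). \tag{5.1}$$

Put $h=\lceil2\log_2n\rceil$, $\delta=n^{-5}$ and $R_\ell=2^{\ell/2}\ln^3n$. Let $D_0$ be the grid, and let $D_{\ell+1}$ keep each element of $D_\ell$ independently with probability $1/2$. Call an ordered pair of points of $D_\ell$ *near* if their distance is at most $R_\ell$. The expected number of near pairs in $D_\ell$ is at most

$$n+n\,4^{-\ell}\min\{n,(2R_\ell+1)^d\}.$$

This is $n\ln^{O(1)}n$ for $d\le4$. For $d=5$ it is at most $nN\ln^{O(1)}n$, since $\min\{N^54^{-\ell},2^{\ell/2}\}\le N$.

By Markov's inequality and Lemma 2.2, we can fix the sets so that $D_h=\emptyset$ and the following hold for all $\ell<h$:

- $D_\ell$ has at most $m^*$ near pairs, where $m^*=n\ln^{O(1)}n$ for $d\le4$ and $m^*=nN\ln^{O(1)}n$ for $d=5$.
- The conclusion of Lemma 2.2 holds for $(D_\ell,D_{\ell+1})$ with $\pi=1/2$, and for $(D_0,D_\ell)$ with $\pi=2^{-\ell}$.

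Combining the second property with (5.1) has two consequences.

First, from any start, the walk reaches $D_\ell$ or dies in expected time $O(2^\ell\ln^2n)$. It therefore does so within $O(2^\ell\ln^3n)$ steps with probability at least $1-\delta/2$. By Lemma 2.1, the entries of $J[D_\ell]$ at pairs that are not near sum to at most $\delta$ in each row.

Second, from any start, the expected number of visits to $F_\ell=D_\ell\setminus D_{\ell+1}$ before $D_{\ell+1}$ is $O(\ln^2n)$. So there is $s=O(\ln^3n)$ such that the $s$th power of the $F_\ell\times F_\ell$ block of $J[D_\ell]$ has norm at most $\delta$.

We now construct matrices $J^{(\ell)}$ with $0\le J^{(\ell)}\le J[D_\ell]$, supported on near pairs. Start with $J^{(0)}=J$. Given $J^{(\ell)}$, partition $I-J^{(\ell)}$ as in (1.1), with index sets $F_\ell$ and $D_{\ell+1}$, and put $X=\sum_{k<s}B^k$.

By Horner's rule, $X$ is sign-preserving of size $O(sm^*)$, and $\|I-X(I-B)\|=\|B^s\|\le\delta$. Obtain $J^{(\ell+1)}$ from $C+LXU\le J[D_{\ell+1}]$ by deleting the entries at pairs that are not near. The deleted part has norm at most $\delta$.

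Apply Lemma 3.1 for $\ell=h-1,\dots,0$, each time taking $J'=J^{(\ell+1)}$ and taking for $Y$ the preconditioner already built. This gives a sign-preserving $P$ of size $O(hsm^*)$ with

$$T=I-PH=T_0+\Delta,\qquad0\le T_0\le T,\qquad\|\Delta\|\le2h\kappa\delta .$$

Here $T_0$ is strictly block upper triangular with $h$ diagonal blocks. Since $T_0^h=0$ and $\|T\|\le1$,

$$\|T^h\|\le h\|\Delta\|=O(n^{-4}\ln^2n)\le2^{-h}.$$

Hence $\rho(T)\le1/2$ and $\mathcal C(H)=O(hsm^*)$. □

Table 1 sets these exponents beside those of two classical members of the class. Its entries are asymptotic exponents, not measurements.

**Table 1.** Exponent of $n$ in the work for Example 5.1, set-up excluded

| $d$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| Jacobi iteration | 2 | 5/3 | 3/2 | 7/5 | 4/3 | $1+2/d$ |
| Nested dissection | 1 | 4/3 | 3/2 | 8/5 | 5/3 | $2-2/d$ |
| Best sign-preserving method | 1 | 1 | 1 | 6/5 | 4/3 | $1+2/d$ |

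## 6. Conclusions

For sparse M-matrices with $1-\rho(J)\ge1/n$, sign-preserving methods have worst-case work exponent exactly $4/3$. GAOR attains it with two blocks and a triangular preconditioner of the form considered in [14], provided that the partition and the blocks are chosen as in Section 3. For the Poisson problem, these methods can reach nearly linear work up to dimension four. From dimension six on, they cannot improve the exponent of Jacobi iteration.

The upper bounds concern the application of the preconditioner, and we make no claim that it can be set up equally cheaply. The lower bound holds even with free set-up, but only for the class of Definition 3.1. Whether the factors $n^{o(1)}$ in Theorems 4.1 and 4.2 can be removed remains open.
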